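\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Search Optimization with Narrow Beams:\\
The Trade-off Between Beam Width and Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beam search is useful when a model ranks the correct hypothesis near the
top, but not always first. Suppose that a linear model puts it ahead of all
but $k$ competitors by a margin $\gamma$, with features of diameter $R$.
In the worst case, the known convergence theorem for learning as search
optimization requires a beam wider than $kR/\gamma$. We give a kernel form
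of the same perceptron update that converges at every width $b>k$, which is
the widest possible range. For fixed $k$, its number of errors and its
running time are at most quasi-polynomial in $R/\gamma$. They remain
polynomial for beams narrower than the known threshold by a factor
$\exp(\sqrt{\ln(R/\gamma)})$. We also prove that, for fixed $k$ and at every
width, no choice of features improves the exponent of our margin by more
than a constant factor.
\end{abstract}

\section{Introduction}

In learning as search optimization (LaSO), Daum\'e and Marcu \cite{dm05}
train a structured predictor inside the search procedure that will decode
it. Their main theorem bounds the number of perceptron errors by
$R^2/\gamma^2$ on data that are separable with margin $\gamma$. The intended
notion of separability allows the correct hypothesis to trail for a while,
provided that it stays in the queue. Xu and Fern \cite{xf07} showed that the
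theorem fails in this generality. They proved a replacement, which applies
when the learner's beam is much wider than the beam needed by the separating
model. The required factor can be as large as $R/\gamma$.

We remove this requirement. We retain the averaged update of LaSO, but let
the features of a node depend on the other nodes in the queue. Convergence
then reduces to finding a small system of polynomials. We construct such
systems for every feasible beam width, and prove a lower bound that applies
to all feature maps. For a fixed number of competitors, the two results
determine the logarithm of the best attainable margin up to constants.

\section{Previous Work}

The closest result is the \emph{level margin} theorem of Xu and Fern
\cite{xf07}; see also Xu, Fern and Yoon \cite{xfy09}. Suppose that, for some
unit weight vector, each correct node leads all but $k$ incorrect nodes of
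its depth by $\gamma$, and trails none by more than $\Gamma$. If the beam
width satisfies
\begin{equation}\label{eq:xf}
b>b^*:=k(1+\Gamma/\gamma),
\end{equation}
then LaSO makes at most $(R/\gamma)^2(1-b^*/b)^{-2}$ errors. We work under
the same hypothesis and replace \eqref{eq:xf} by $b>k$.

Other perceptron analyses of inexact search \cite{cr04,hfg12} require the
correct prefix to beat the nodes against which it is updated. The list
perceptron of Moran et al.\ \cite{msty23} requires the correct label to be
ranked first. Negrinho et al.\ \cite{ngg18} bound regret for surrogate
losses. If computation is free, version space methods \cite{l88,msty23}
give optimal mistake bounds for list prediction, but their direct
implementations take exponential time. We do not claim fewer errors than
these methods. To our knowledge, ours is the first learner that takes
subexponential time in $R/\gamma$ at every width $b>k$, in unrestricted
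dimension.

Several of our tools are borrowed. Beigel, Reingold and Spielman
\cite{brs95} combined threshold tests by clearing the denominators of
Newman's rational functions \cite{n64}. This idea gives quasi-polynomial
kernel learners for intersections of halfspaces \cite{ks08} and for bandit
classification \cite{bpstwz19}, and our construction for the narrowest
beams adapts it. Polynomial kernels trade time for approximation in
\cite{bs12}, and one-sided Chebyshev approximations appear in \cite{kt14}.
For lower bounds, Sherstov \cite{s13} proved that the intersection of two
majorities has logarithmic threshold degree, Bun, Mande and Thaler
\cite{bmt19} extended this to sign-rank, and Daniely et al.\ \cite{dls14}
reduced arbitrary kernels to polynomials by symmetrization. Our lower bound
follows that general plan. It needs a different degree argument, because it
must track the beam width.

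\section{Search Optimization}

\subsection{Search}

We consider breadth-first beam search of width $b$ and put $n=b+1$. At each
depth, the children of the current beam enter an initially empty queue one
at a time. Whenever the queue holds $n$ nodes, one is evicted. We call such
a list of $n$ nodes a \emph{decision}, and identify it with its feature
vectors $X=(\phi_1,\dots,\phi_n)$ in $\R^d$. Feature vectors at the same
depth are at distance at most $R$. Any fixed heuristic is treated as one of
the features.

A node is \emph{good} if it can lead to the correct output. An \emph{error}
occurs when a new beam has no good node. A decision is \emph{critical} if
exactly one of its nodes is good. At an error, the last good node to be
evicted was evicted at a critical decision.

\subsection{Search Parameterization}

Fix an integer $k\ge1$ and put $\rho=R/\gamma$ and $\kappa=\Gamma/\gamma$.
Adjusting $R$ and $\Gamma$ if necessary, assume $\rho\ge2$ and
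$1\le\kappa\le\rho$. From now on, features are rescaled so that $\gamma=1$.

A score vector $s\in\R^n$ with $\max_{i,j}|s_i-s_j|\le\rho$ \emph{protects}
the index $g$ if
\[
s_j\le s_g+\kappa\ \text{ for all }j,\qquad
s_j\le s_g-1\ \text{ for all but at most $k$ indices }j\ne g.
\]
We call the exceptional indices \emph{rivals} and the other $j\neq g$
\emph{trailers}. The data are \emph{separable} if there is a unit vector $u$
whose scores $s_j=\ip{u}{\phi_j}$ protect the good node at every critical
decision. A level margin implies separability. The choice $\kappa=\rho$
places no restriction on the rivals. The learner is given $k$, $\kappa$ and
$\rho$.

A \emph{feature map} assigns to each decision $X$ vectors
$\Psi_1(X),\dots,\Psi_n(X)$ in a real Hilbert space. Given weights $w$, the
search evicts a node $j$ that minimizes $\ip{w}{\Psi_j(X)}$. Ordinary beam
search is the case $\Psi_j(X)=\phi_j$.

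\subsection{Learning the Search Parameters}

The update direction for a good node $g$ is that of LaSO:
\[
\Delta_g(X)=\Psi_g(X)-\frac1b\sum_{j\ne g}\Psi_j(X).
\]
Note that $\sum_g\Delta_g(X)=0$. We normalize the map so that
$\|\Delta_g(X)\|\le1$. It has \emph{margin} $\delta>0$ if for every unit
$u\in\R^d$ there is a vector $U_u$ with $\|U_u\|\le1$ such that
$\ip{U_u}{\Delta_g(X)}\ge\delta$ whenever the scores of $u$ on $X$ protect
$g$.

Learning starts from $w=0$. After an error, the search may resume from good
nodes, as in \cite{dm05}, or move to the next example, as in \cite{cr04}.
Our bounds hold in both cases.\footnote{If $u$ also ranks each correct
output above each incorrect output by $\gamma$, a separate ordinary
perceptron can select the answer from the final beam, with at most $\rho^2$
further errors.}

\subsection{Parameter Updates}

Write $\ln_+t=\max\{0,\ln t\}$ and define
\begin{equation}\label{eq:L}
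\cL=\ln\rho+\ln_+\!\Big(\frac{\kappa}{b}\Big)\,\ln_+\!\Big(\frac{\rho}{b}\Big).
\end{equation}
Constants in $O(\cdot)$ are absolute unless $k$ is said to be fixed. Time is
measured in arithmetic operations.

\paragraph{Perceptron Updates.}
At an error, set $w\leftarrow w+\Delta_g(X)$, where $X$ is the decision at
which the last good node $g$ was evicted. Since $g$ had the least score,
$\ip{w}{\Delta_g(X)}\le0$ before the update. After $M$ errors on separable
data we therefore have $M\delta\le\ip{U_u}{w}\le\|w\|\le\sqrt M$. This is
the usual perceptron bound $M\le\delta^{-2}$. Our main theorem supplies the
margin.

\begin{theorem}\label{thm:main}
For every beam width $b>k$ there is an explicit feature map with margin at
least $\exp(-O(k^4\cL))$. With this map, the perceptron update makes at most
\[
\exp\big(O(k^4\cL)\big)
\]
errors on any separable training sequence. Each eviction takes time
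$\operatorname{poly}(b,d)\exp(O(k^4\cL))$.
\end{theorem}

The condition $b>k$ is necessary. If $b\le k$, an adversary can repeatedly
present $b+1$ nodes with identical features and choose the good one at
random.

\begin{corollary}\label{cor:min}
For fixed $k$, the minimum width $b=k+1$ suffices for $\rho^{O(\ln 2\kappa)}$
errors. This is polynomial in $\rho$ when $\Gamma=O(\gamma)$, and it is
always at most $\rho^{O(\ln\rho)}$.
\end{corollary}

For wider beams, a second construction avoids the dependence on $k$ in the
exponent and retains the leading factor $\rho^2$.

\begin{theorem}\label{thm:cheb}
If $7k\sqrt\rho\le b\le k\rho$, there is an explicit feature map with which
the perceptron update makes at most
$\rho^2\exp\big(O(\sqrt{k\rho/b})\big)$ errors on any separable training
sequence. Each eviction takes time polynomial in $b$, $d$ and this bound.
\end{theorem}

Both theorems yield generalization bounds in the standard way. Given an
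error bound $M$ and $N$ i.i.d.\ examples, choose one of the examples
uniformly and output the weights held just before it. Their probability of
error on a fresh example is at most $M/N$.

\paragraph{Large Margin Updates.}
A large margin variant adds $\Delta_g(X)$ to $w$ at every critical decision
with $\ip{w}{\Delta_g(X)}<1$, whether or not $g$ is evicted. Its worst-case
number of updates is governed by the margin of the feature map, which the
next theorem bounds.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $b>k$, $\kappa$ and $\rho$. For all sufficiently large $d$,
every feature map with margin $\delta$ satisfies
$\delta\le8\exp(-\cL/200)$.
\end{theorem}

\begin{corollary}\label{cor:tight}
For fixed $k$ and sufficiently large $d$, let $M^*$ be the least worst-case
number of large margin updates on separable data, over all feature maps.
Then
\[
\tfrac1{192}\exp(\cL/100)\le M^*\le\exp(O(\cL)).
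\]
\end{corollary}

\begin{proof}
After $M$ updates, $\|w\|^2\le3M$. Hence a map with margin $\delta$ makes at
most $3/\delta^2$ updates, and Theorem~\ref{thm:main} gives the upper bound.
Conversely, suppose that a map never makes more than $M$ updates. Fix $u$.
As long as possible, present a search problem of depth one whose good node
is protected by $u$ and which triggers an update. The final $w$ has
$\ip{w}{\Delta_g(X)}\ge1$ whenever $u$ protects $g$. Thus the map has margin
$(3M)^{-1/2}$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Effect of Beam Size}

Table~\ref{tab:beam} compares the bounds when the rivals are unrestricted.
In each row, the time per eviction is polynomial in $b$, $d$ and the stated
bound.

\begin{table}[h]
\centering
\caption{Error bounds for $\kappa=\rho$ and large $\rho$. The last two rows
assume fixed $k$.}
\label{tab:beam}
\medskip
\begin{tabular}{|l|l|l|}
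\hline
Beam width & Level margin theorem \cite{xf07} & This paper\\
\hline
$b\ge2k(1+\rho)$ & $O(\rho^2)$ & $O(\rho^2)$\\
$b=k\rho/S$, \ $1\le S=o(\ln^2\rho)$ & does not apply & $\rho^{2+o(1)}$\\
$b=\rho\exp(-\Theta(\sqrt{\ln\rho}))$ & does not apply & $\rho^{O(1)}$\\
any $b>k$ & does not apply if $b\le b^*$ & $\rho^{O(\ln\rho)}$\\
\hline
\end{tabular}
\end{table}

The last two rows cannot be improved for large margin updates. By
Corollary~\ref{cor:tight}, for fixed $k$ and $\kappa=\rho$, some feature map
achieves polynomially many updates if and only if
$b\ge\rho\exp(-O(\sqrt{\ln\rho}))$. At every width $k<b\le\rho^{0.99}$, the
best number of updates is $\rho^{\Theta(\ln\rho)}$.

\section{Summary and Discussion}

The averaged update of LaSO converges under a level margin whenever the beam
can hold the good node and its rivals. For a fixed number of rivals, the
cost of narrowing the beam is described by \eqref{eq:L}. The learned pruning
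rule is nonlinear in the original features and compares nodes within the
queue, although the separating model is linear.

Three limitations remain. The separability hypothesis concerns every
critical decision that the learner meets, so it is stronger than the success
of one run of beam search with $u$. The factor $k^4$ has not been optimized.
Finally, Theorem~\ref{thm:lower} limits margins and large margin updates,
and is not a hardness result for all algorithms. We leave open whether a
different method learns in polynomial time at width $k+1$ for fixed $k$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{From Polynomials to Features}

Let $\bar s$ be the mean of $s_1,\dots,s_n$. An \emph{atom} is a linear form
$s_i-s_j$ or $s_i-\bar s$. We write polynomials as sums of terms
$c\,l_1\cdots l_m$, where the $l_i$ are atoms. The \emph{weight} of such an
expression is $\wt(p)=\sum|c|\rho^m$. Weight is subadditive and
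submultiplicative.

A \emph{certificate} is a list $p_1,\dots,p_n$ of such polynomials with
\[
\sum_g p_g\equiv0,\qquad p_g(s)\ge1\ \text{ whenever $s$ protects }g.
\]
Its weight is $\max_g\wt(p_g)$.

\begin{lemma}\label{lem:lift}
A certificate of weight $W$ and degree $D$ gives a feature map with margin
at least $1/(2W\sqrt{D+1})$. An eviction takes time polynomial in $n$, $d$,
$D$, the number of terms and the number of past updates.
\end{lemma}

\begin{proof}
Substituting $\phi_i$ for $s_i$ in an atom $l$ gives a vector $l(X)$ of norm
at most $\rho$. Define $\Psi_g(X)\in\bigoplus_{m=0}^D(\R^d)^{\otimes m}$ by
replacing each term $c\,l_1\cdots l_m$ of $p_g$ with
$c\,l_1(X)\otimes\dots\otimes l_m(X)$. Then $\|\Delta_g(X)\|\le2W$. The
vector $U=\bigoplus_{m=0}^D u^{\otimes m}$ has norm $\sqrt{D+1}$ and
satisfies $\ip{U}{\Psi_g(X)}=p_g(s)$. Hence
$\ip{U}{\Delta_g(X)}=(1+1/b)p_g(s)\ge1$ whenever $s$ protects $g$.
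Normalizing gives the margin.

Store $w$ as the list of decisions at which updates were made. The inner
product of two terms is zero if their degrees differ, and is otherwise a
product of inner products in $\R^d$. This gives the time bound.
\end{proof}

If $s$ protects $g$ and $b>k$, then
\begin{equation}\label{eq:lin}
\sum_j(s_g-s_j)\ge b-b^*\ge-k\kappa .
\end{equation}
For $b>b^*$, the polynomials $\sum_j(s_g-s_j)/(b-b^*)$ therefore form a
certificate of weight $\rho/(1-b^*/b)$. This recovers the level margin
theorem up to a constant factor.

Below that threshold we use the Newman polynomials
\[
N_h(t)=\prod_{i=0}^h(1+2^{-i}t)^2 .
\]
They satisfy
\begin{equation}\label{eq:newman}
\begin{gathered}
N_h(t)\ge1\ \text{ and }\ 0\le N_h(-t)\le N_h(t)\qquad(t\ge0),\\
N_h(-t)\le N_h(t)/9\qquad(1\le t\le2^{h+1}).
\end{gathered}
\end{equation}
For the last inequality, use a factor with $1\le2^{-i}t\le2$.

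\subsection{Narrow Beams}

\begin{lemma}\label{lem:narrow}
For every $b>k$ there is a certificate with
$\ln W=O\big(k^3(k+\ln\kappa)\ln\rho\big)$.
\end{lemma}

\begin{proof}
First consider a list of $m=k+2$ nodes. Put
\[
B=k\kappa(m2^{m+1}+2),\qquad h=\lceil\log_2B\rceil,\qquad P=(N_h)^m,
\]
and define
\[
c(t)=\frac{P(t)}{P(t)+P(-t)},\qquad
\omega_j=\prod_{i\ne j}c(s_i-s_j),\qquad
Z=\prod_{i<j}\big(P(s_i-s_j)+P(s_j-s_i)\big).
\]
By \eqref{eq:newman}, $Z\ge1$ and $0\le c\le1$. Also $c(t)\ge1/2$ for
$t\ge0$, and $c(-t)\le9^{-m}$ for $1\le t\le B$. The expressions
\[
p_g=Z\Big[2^{m+1}\sum_j(\omega_j-\omega_g)
+\frac1{k\kappa}\sum_j(s_g-s_j)\Big]
\]
are polynomials, and their sum is zero.

Let $s$ protect $g$, and let $j_0$ have the least score. There is at least
one trailer, so $s_g-s_{j_0}\ge1$. If $s_g-s_{j_0}\le B$, then
$\omega_{j_0}\ge2^{1-m}$ and $\omega_g\le9^{-m}$. Thus
\[
\sum_j(\omega_j-\omega_g)\ge2^{1-m}-m9^{-m}\ge2^{-m},
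\]
and by \eqref{eq:lin} the bracket is at least $2-1$. If $s_g-s_{j_0}>B$, the
bracket is at least $-m2^{m+1}+(B-k\kappa)/(k\kappa)=1$. In both cases
$p_g(s)\ge1$.

Each $P(s_i-s_j)$ has weight at most $(1+\rho)^{2m(h+1)}$, and
$h=O(k+\ln\kappa)$. Multiplying over the $\binom m2$ pairs gives the stated
bound on the weight.

For general $n$, apply this construction to each of the $n$ cyclic intervals
of $m$ positions. Let $p_g$ be the sum of the polynomials for $g$ in the $m$
intervals that contain it. Protection passes to sublists containing $g$, so
this is a certificate. Its weight is larger by a factor of at most $m$.
\end{proof}

\subsection{Wide Beams}

The preceding construction uses Newman polynomials at all scales between $1$
and $\kappa$. In a wide beam, averaging already handles rivals whose lead is
below about $b/k$. We now use Newman polynomials only above this scale. Put
\[
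K=26k,\qquad\eps=2K/n,\qquad\Lambda=\max\{1,\eps\kappa\}.
\]

\begin{lemma}\label{lem:wide}
If $n\ge(4k\Lambda)^4$, there is a certificate with
$\ln W=O\big(k\ln n+k\ln(2\Lambda)\ln(1+\eps\rho)\big)$.
\end{lemma}

\begin{proof}
The hypothesis gives $n\ge8K$, so $\eps\le1/4$.

\emph{Two polynomials.} Let $h=\lceil\log_2\Lambda\rceil$. Let $N^{\rm e}$
and $N^{\rm o}$ be the even and odd parts of $N_h$, and put
\[
\psi(t)=tN^{\rm e}(t),\qquad Q(t)=tN^{\rm o}(t).
\]
We need three facts.
\begin{enumerate}
\item[(a)] $\psi$ is odd, $\psi'\ge1$, and $\psi(t)/t$ increases for $t>0$.
The polynomial $Q$ is even, and $0\le Q\le|\psi|$.
\item[(b)] $Q(t)\le5t^2$ for $|t|\le1/4$.
\item[(c)] $\psi(t)\le t(1+2Q(t))$ for $t\ge0$, and $\psi(t)\le1+2Q(t)$ for
$t\le\Lambda+1$.
\end{enumerate}
The coefficients $\nu_i$ of $N_h$ are the elementary symmetric functions of
positive numbers with sum less than $4$. Hence $\nu_0=1$ and
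$0\le\nu_{i+1}\le4\nu_i/(i+1)$. Fact (a) follows from this and from
$N_h\ge0$. For $t\ge0$ we also get $N^{\rm o}(t)\le\sinh4t$ and
$N^{\rm e}(t)\le1+2tN^{\rm o}(t)$. These give (b) and the first part of (c).
The second part of (c) is then immediate for $t\le1$. For
$1\le t\le\Lambda+1\le2^{h+1}$, it follows from
$N^{\rm e}\le\frac54N^{\rm o}$, which is a consequence of \eqref{eq:newman}.

\emph{Weights on the nodes.} Put $t_j=\eps(s_j-\bar s)$ and
$q_j=Q(t_j)+\eps$. Let $e_m$ be the $m$th elementary symmetric polynomial in
$q_1,\dots,q_n$, and let $e_m^{(j)}$ be the same polynomial with $q_j$
omitted. Define
\[
a_j=\frac{e_{K-1}^{(j)}}{e_K},\qquad
\tilde a_j=\frac{e_{K-1}^{(j)}}{e_{K-1}},\qquad
\pi_j=a_jq_j .
\]
Draw a set of $K$ indices with probability proportional to the product of
its $q_j$. Then $\pi_j$ is the probability that $j$ is drawn, so
\begin{equation}\label{eq:cap}
0\le\pi_j\le1,\qquad\sum_j\pi_j=K .
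\end{equation}
For $1\le m\le K$ we have $me_m\ge(n-m+1)\eps\,e_{m-1}\ge Ke_{m-1}$.
Therefore $1=e_0\le e_1\le\dots\le e_K$, and
\begin{equation}\label{eq:a}
0\le a_j\le\tilde a_j\le1,\qquad
1-\tilde a_j=q_j\,e^{(j)}_{K-2}/e_{K-1}\le q_j .
\end{equation}

\emph{The certificate.} Let $S_g=\sum_ja_j(\psi(t_g)-\psi(t_j))$ and
\[
p_g=e_{K-1}e_K\Big[\tilde a_gS_g+\frac{nt_g}{k\Lambda}\Big]
=e^{(g)}_{K-1}\sum_je^{(j)}_{K-1}\big(\psi(t_g)-\psi(t_j)\big)
+e_{K-1}e_K\frac{nt_g}{k\Lambda}.
\]
These polynomials sum to zero, by antisymmetry and because $\sum_gt_g=0$.
Let $s$ protect $g$. It suffices to show that the bracket is at least $1$.

Trailers have $t_j\le t_g-\eps$, and rivals have $t_j\le t_g+\Lambda$. By
\eqref{eq:lin}, $nt_g\ge-k\Lambda$. Put $\theta=\sqrt\eps/8$. The hypothesis
gives $n\theta=\sqrt{52kn}/8\ge14k^2\Lambda^2$, so $t_g\ge-\theta$.

\emph{Case 1: $|t_g|\le\theta$.} By (b), $Q\le\eps$ on $[-2\theta,2\theta]$.
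Hence $q_g\le2\eps\le1/2$, and $\tilde a_g\ge1/2$ by \eqref{eq:a}.

For a trailer $j$, let $A_j=\psi(t_g)-\psi(t_j)$. By (a), $A_j\ge\eps$. If
$t_j\ge-2\theta$, then $q_j\le2\eps\le2A_j$. If $t_j<-2\theta$, then (a)
gives $|\psi(t_j)|\ge2|\psi(t_g)|$, so
$A_j\ge|\psi(t_j)|/2\ge Q(t_j)/2$ and $q_j\le3A_j$. In either case
$a_jA_j\ge\pi_j/3$. By \eqref{eq:cap}, the trailers contribute at least
$(K-k-1)/3\ge8k$ to $S_g$.

For a rival $j$ we have $t_j\le\Lambda+1$, so (c) gives
$a_j\psi(t_j)\le a_j+2\pi_j\le3$. Also
$|\psi(t_g)|\le\theta(1+2\eps)\le1$. Each rival thus contributes at least
$-4$. It follows that $S_g\ge4k$, and the bracket is at least $2k-1\ge1$.

\emph{Case 2: $t_g>\theta$.} The trailers contribute nonnegative amounts to
$S_g$. By the first part of (c), each rival contributes at least
$-3(t_g+\Lambda)$. Since $n\ge6k^2\Lambda$ and $0\le\tilde a_g\le1$, the
bracket is at least
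\[
\frac{nt_g}{k\Lambda}-3k(t_g+\Lambda)
\ge\frac{n\theta}{2k\Lambda}-3k\Lambda\ge4k\Lambda\ge1 .
\]

\emph{Weight.} The polynomials $t_j$, $\psi(t_j)$ and $Q(t_j)$ have weight
at most $Y=(1+\eps\rho)^{2h+3}$. Hence $e_m$ and $e_m^{(j)}$ have weight at
most $(2nY)^m$, and $\wt(p_g)\le(2nY)^{2K}$.
\end{proof}

\subsection{Combining the Constructions}

If $b\ge2b^*$, use the linear certificate, which has weight at most $2\rho$.
Otherwise $n=O(k\rho)$. Put $\xi=\ln_+(\kappa/b)$ and
$\zeta=\ln_+(\rho/b)$, so that $\xi\le\zeta\le\ln\rho$. Since
$\eps\le52k/b$,
\[
\ln(2\Lambda)=O(\xi+k),\qquad\ln(1+\eps\rho)=O(\zeta+k).
\]
If $n\ge(4k\Lambda)^4$, Lemma~\ref{lem:wide} gives $\ln W=O(k^3\cL)$. If
not, then $\ln b=O(\xi+k)$. Consequently $\ln\kappa=O(\xi+k)$ and
$\ln\rho=O(\zeta+k)$, and Lemma~\ref{lem:narrow} gives
\[
\ln W=O\big(k^4\ln\rho+k^3\xi(\zeta+k)\big)=O(k^4\cL).
\]

In Lemma~\ref{lem:narrow}, each $p_g$ has degree $O(k^3h)$ and
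$(kh)^{O(k^2)}$ terms. In Lemma~\ref{lem:wide}, it has degree $O(k(h+1))$
and $(n(h+1))^{O(k)}$ terms. All of these quantities are at most
$\exp(O(k^4\cL))$. Lemma~\ref{lem:lift} and the perceptron bound complete
the proof. \qed

\section{Proof of Theorem~\ref{thm:cheb}}

Let $S=k\rho/b\ge1$, and let $m$ be the least positive integer with
$A:=(m^2-1)/3\ge24S$. Then $m\ge9$, $m=O(\sqrt S)$ and $A\le48S$. The
hypothesis on $b$ gives $A\le b/k\le\rho$.

With $T_m$ the Chebyshev polynomial and $r_i=\sin^2(\pi i/m)$, we use
Fej\'er's polynomial
\[
F(t)=\frac{1-T_m(1-2t)}{2m^2t}=\prod_{i=1}^{m-1}\Big(1-\frac t{r_i}\Big).
\]
Here $\sum_i1/r_i=A$ and $r_1\ge4/m^2$. The quotient shows that
$0\le F(t)\le\min\{1,1/(m^2t)\}$ on $(0,1]$. The product shows that
$F(t)\le e^{-At}$ for $t\le r_1$, that $F'\le-A$ for $t\le0$, and that
$F(t)\ge1-At$ for $t\le1/A$. The last inequality extends to all $t\le1$,
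because $F\ge0$ there.

Put $t_j=(s_j-\bar s)/\rho$ and
\[
p_g=\frac1{3k}\sum_j\big(F(t_j)-F(t_g)\big).
\]
These polynomials sum to zero. Let $s$ protect $g$, so that all
$t_j\in[-1,1]$. Put $\eta=1/(2\rho)$. Then $A\eta\le1/2$ and
$bA\eta\ge12k$.

If $t_g\ge\eta$, then $F(t_g)\le\max\{e^{-A\eta},1/4\}\le1-A\eta/2$, whereas
$\sum_jF(t_j)\ge\sum_j(1-At_j)=n$. Thus $3kp_g\ge nA\eta/2\ge6k$.

If $t_g<\eta$, let $t^-=\min\{t_g,0\}$. By \eqref{eq:lin}, $t^-\ge-k/n$, so
$F(t_g)\le F(t^-)\le e^{Ak/n}\le3$. Each rival therefore contributes at
least $-3$ to the sum. Each trailer has $t_j\le t^--\eta$ and contributes at
least $A\eta$. There are at least $b/2$ trailers, so
$3kp_g\ge bA\eta/2-3k\ge3k$.

We have a certificate of degree less than $m$, with at most $2nm$ terms in
each $p_g$. The coefficients of $F$ alternate in sign, so
$\wt(F(t_j))=F(-1)\le T_m(3)\le6^m$. Since $n\le2k\rho$, the weight of the
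certificate is at most $2\rho\,6^m$. Apply Lemma~\ref{lem:lift}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Say that $z\in\R^n$ \emph{favors} $g$ if $z_j\le z_g-2$ for all but at most
one $j\ne g$. Write $\mathbf 1_j$ for the $j$th unit vector. We first show
that polynomials of low degree cannot form a certificate, and then extract
such polynomials from a feature map with large margin.

\subsection{A Degree Bound}

The first lemma finds a point at which one monomial dominates all others.
It uses a comparison sequence, as in the Wiman--Valiron method \cite{h74}.

\begin{lemma}\label{lem:dom}
Let $1\le J\le D+1$ and $T=ne^{10(D+1)}$. Let $C_\beta\ge0$ be numbers, not
all zero, indexed by the $\beta\in\mathbb Z_{\ge0}^J$ with $|\beta|\le D$.
There are $\alpha$ and $v\in[n,T]^J$ with $C_\alpha>0$ and
\[
\sum_{\beta\ne\alpha}C_\beta v^\beta\le\tfrac15C_\alpha v^\alpha .
\]
\end{lemma}

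\begin{proof}
For $0\le a\le D$ put $r_a=40(D+1)/(a+1)$. Let $\theta_0=n$,
$\theta_{a+1}=\theta_ar_a^2$, and $H(a)=\theta_1\cdots\theta_a$, with
$H(0)=1$. Choose $\alpha$ to maximize $C_\alpha\prod_iH(\alpha_i)$, and put
$v_i=\theta_{\alpha_i}r_{\alpha_i}$. Then
\[
n\le v_i\le\theta_{D+1}\le n(40e)^{2(D+1)}\le T .
\]
The sequence $\theta_a$ increases, with $\theta_{\alpha_i}=v_i/r_{\alpha_i}$
and $\theta_{\alpha_i+1}=v_ir_{\alpha_i}$. Therefore
\[
H(\beta_i)/H(\alpha_i)\ge v_i^{\beta_i-\alpha_i}\,
r_{\alpha_i}^{|\beta_i-\alpha_i|}.
\]
By maximality,
$C_\beta v^\beta\le C_\alpha v^\alpha\prod_ir_{\alpha_i}^{-|\beta_i-\alpha_i|}$.
Summed over all $\beta\in\mathbb Z^J$, including $\beta=\alpha$, the last
product gives
\[
\prod_i\Big(1+\frac2{r_{\alpha_i}-1}\Big)
\le\exp\Big(\frac{3(|\alpha|+J)}{40(D+1)}\Big)\le e^{3/20}<\frac65 .
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:deg}
Let $n\ge3$, $D\ge1$ and $T=ne^{10(D+1)}$. There are no polynomials
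$f_1,\dots,f_n$ of degree at most $D$ with $\sum_gf_g\equiv0$ such that
$f_g(z)>0$ whenever $z\in[-T,T]^n$ favors $g$ and has at most $D+1$ nonzero
coordinates.
\end{lemma}

\begin{proof}
Suppose that such polynomials exist. Averaging over simultaneous
permutations of the polynomials and the coordinates preserves the
hypotheses. We may thus assume that $f_i(z)=f_j(z)$ whenever $z_i=z_j$.

Let $J=\min\{n,D+1\}$, and set all coordinates after the $J$th to zero. For
$i\le J$ write $f_i=\sum_\beta c_{i\beta}z^\beta$. Apply
Lemma~\ref{lem:dom} to $C_\beta=\sum_{i\le J}|c_{i\beta}|$, and put
$Y=C_\alpha v^\alpha>0$. Call $i\le J$ \emph{dominated} if
\[
|c_{i\alpha}|v^\alpha>\sum_{\beta\ne\alpha}|c_{i\beta}|v^\beta .
\]
The other indices contribute at most $Y/5$ to $Y$. In particular, some index
$i_0$ is dominated.

For a dominated $i$ and a sign vector $\sigma$, the value of $f_i$ at
$(\sigma_jv_j)_j$ has the sign of $c_{i\alpha}\sigma^\alpha$. This point
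favors $i$ if $\sigma_i=1$ and at most one other sign is positive. Changing
one of the other signs shows that $\alpha_j$ is even for every $j\ne i$. It
follows that $c_{i\alpha}>0$. Hence
$\sum_{i\le J}c_{i\alpha}v^\alpha\ge3Y/5$, and
\begin{equation}\label{eq:pos}
\sum_{i\le J}f_i(z)\ge2Y/5
\quad\text{whenever }|z_j|\le v_j\text{ for all }j\le J\text{ and }
z^\alpha=v^\alpha .
\end{equation}
If $J=n$, taking $z=v$ is already a contradiction.

Otherwise $J=D+1>|\alpha|$, so $\alpha_j=0$ for some $j\le J$. Start with
the point having $z_{i_0}=v_{i_0}$ and $z_i=-v_i$ for the other $i\le J$,
and then set $z_j=0$. The resulting point satisfies the conditions in
\eqref{eq:pos}. By symmetry, $f_j(z)=f_l(z)$ for all $l>J$. Since the
polynomials sum to zero,
\[
f_j(z)\le-\frac{2Y}{5(n-J)}<-\frac{2Y}{5n}.
\]
Raising $z_j$ to $2$ changes only monomials with $\beta_j\ge1$, and $\alpha$
is not among them. The change in $f_j$ is therefore at most
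$(2/v_j)(Y/5)\le2Y/(5n)$. So $f_j(z+2\mathbf 1_j)<0$. But $z$ has at most
one positive coordinate, so $z+2\mathbf 1_j$ favors $j$, a contradiction.
\end{proof}

\subsection{From Features to Polynomials}

Fix a feature map with margin $\delta$, and note that $\delta\le1$. Let
$G_0,\dots,G_n$ be independent standard Gaussian vectors in $\R^d$. For
$\lambda\in\R^n$ with $\|\lambda\|\le1$, put
\[
G_\lambda=\sum_{j=1}^n\lambda_jG_j+\sqrt{1-\|\lambda\|^2}\,G_0,\qquad
z=\rho\lambda/2 .
\]
Let $\nu(G)$ be the nearest point to $G/\|G\|$ in a fixed finite $1/d$-net
of the unit sphere. This rounding makes all the functions below measurable.
Consider the random decision $X$ with $\phi_j=(\rho/2)\nu(G_j)$, which has
diameter at most $\rho$. Let $V(G)=U_{\nu(G)}$, and define
\[
f_g(\lambda)=\E\,\ip{V(G_\lambda)}{\Delta_g(X)}.
\]

As $d\to\infty$, the scores $\ip{\nu(G_\lambda)}{\phi_j}$ converge to $z_j$
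in probability, uniformly in $\lambda$, by Chebyshev's inequality. Thus,
given $\tau>0$, for all sufficiently large $d$ every score is within $1/2$
of its limit except with total probability at most $\tau/2$. The required
dimension does not depend on the feature map. Since the inner product
defining $f_g$ is always at least $-1$, we obtain
\begin{equation}\label{eq:fpos}
f_g(\lambda)\ge\delta-\tau
\quad\text{if $z$ favors $g$ and $z_j\le z_g+\kappa-1$ for all $j$.}
\end{equation}

Expand $V=\sum_mV_m$ in Hermite polynomials, with $V_m$ the component of
degree $m$. For $a\in\R^d$,
\[
\E\big[e^{\ip{a}{G_\lambda}-\|a\|^2/2}\,\big|\,G_1,\dots,G_n\big]
=\exp\Big(\sum_j\lambda_j\ip{a}{G_j}-\|\lambda\|^2\|a\|^2/2\Big).
\]
Comparing terms of degree $m$ in $a$ shows that
$\E[V_m(G_\lambda)\mid G_1,\dots,G_n]$ is a homogeneous polynomial of degree
$m$ in $\lambda$. For $\lambda\ne0$ it equals $\|\lambda\|^mV_m(G')$, where
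$G'=\sum_j\lambda_jG_j/\|\lambda\|$ is standard Gaussian. This is Mehler's
formula.

Let $f_g^{\le D}$ be defined like $f_g$, with $\sum_{m\le D}V_m$ in place of
$V$. It is a polynomial of degree at most $D$, and
$\sum_gf_g^{\le D}\equiv0$ because $\sum_g\Delta_g=0$. Since $\|V\|\le1$ and
$\|\Delta_g\|\le1$, orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tail}
|f_g(\lambda)-f_g^{\le D}(\lambda)|\le\|\lambda\|^{D+1}.
\end{equation}

\emph{The first term of $\cL$.} Suppose that $\delta>8/\rho$, so that
$\rho>8$. Take $D=0$ and $\tau=4/\rho$. One of the constants $f_g^{\le0}$ is
nonpositive. For this $g$ and $z=2\mathbf 1_g$, inequality \eqref{eq:tail}
gives $f_g\le4/\rho$, which contradicts \eqref{eq:fpos}. Hence
$\delta\le8/\rho$.

\emph{The second term of $\cL$.} Put $\xi'=\ln(\kappa/n)$ and
$\zeta'=\ln(\rho/n)$. If $\xi'<44$, then $\cL\le46\ln\rho$, and the previous
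bound suffices. Otherwise let
\[
D+1=\lfloor\xi'/22\rfloor\ge2,\qquad T=ne^{10(D+1)},\qquad
\tau=e^{-(D+1)\zeta'/2}.
\]
Then $2T+1\le ne^{11(D+1)}\le\kappa$. If $z\in[-T,T]^n$ has at most $D+1$
nonzero coordinates, then
\[
\|\lambda\|\le\frac{2T\sqrt{D+1}}{\rho}\le\frac n\rho\,e^{11(D+1)}
\le e^{\xi'/2-\zeta'}\le e^{-\zeta'/2}.
\]
If such a $z$ favors $g$, then \eqref{eq:fpos} and \eqref{eq:tail} give
$f_g^{\le D}(\lambda)\ge\delta-2\tau$. Lemma~\ref{lem:deg} therefore forces
\[
\delta\le2\tau\le2\exp(-\xi'\zeta'/88).
\]
Finally, $\ln_+(\kappa/b)\ln_+(\rho/b)\le(\xi'+1)(\zeta'+1)\le2\xi'\zeta'$.
Combining the two bounds on $\delta$ gives $\delta\le8\exp(-\cL/177)$, which
proves the theorem. \qed

\end{document}
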